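\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Two-Scenario Criterion for Matching the Offline Optimum in Online Resource Allocation with Arbitrary Known Backgrounds}
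\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online decisions under long-term constraints cannot approach the offline optimum unless the environment is restricted. This paper determines which restrictions suffice when the uncertain system operates next to a \emph{background} system that is known in advance, has bounded rates, and is otherwise arbitrary. Consider any known class of sequences of $T$ convex slots with $I$ bounded long-term constraints, where each slot is revealed just before its decision. Take two sequences in the class that share a past, and measure how far their remaining demand curves are from being jointly monotone. Let $\Delta$ be the largest such \emph{conflict}. For every class, the minimax value of optimality gap plus weighted fit, under the worst background, lies between $\Delta/4$ and ${\cal O}(I^{10}(\Delta+1)\log^2T)$. Up to these factors, the $T$-stage problem is therefore no harder than its hardest pair of scenarios. The upper bound holds for every background, including none, while the lower bound uses the freedom to choose it. One logarithm and a power of $I$ are unavoidable. For fixed $I$, the minimax value is sub-linear if and only if $\Delta$ is. The same criterion applies when each slot is revealed after its decision, provided that the per-slot Lagrangians are bounded and have sub-linear variation. Rates that are tight up to logarithms follow for slowly drifting, recurrent, and strongly concave recurrent dual functions.
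\end{abstract}

\section{Introduction}

Many network resource allocation tasks require a decision in every slot, but constrain only the resources used over the whole horizon. Their natural benchmark is the \emph{offline optimum}, which sees all slots and shifts load among them freely. Two sequences with a common first half already show that no online method can match it in general \cite{mannor}.

Chen, Ling, and Giannakis \cite{clg} therefore compared their online convex optimization (OCO) method with the per-slot minimizers. They then returned to the offline optimum, and showed that the optimality gap exceeds the dynamic regret by at most $2T$ times the accumulated variation of the per-slot dual functions \cite[Prop.~1]{clg}. This bound is linear in $T$ after a single change of fixed size. It raises the question studied here: \emph{which property of the dual functions decides whether the offline optimum can be matched?}

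Related work follows two routes. The first keeps the environment adversarial and limits how the benchmark may shift load, through windows \cite{neely,liakopoulos}, a transport distance \cite{braverman}, or a spending plan \cite{stradi}. The second keeps the benchmark and fixes a model. Independent, ergodic, and periodic inputs are treated in \cite{blm}. Independent non-stationary inputs with a prior estimate are treated in \cite{jlz}, where the optimal regret is of order $\sqrt T$ plus the sum of the per-slot Wasserstein errors. The prior is replaced by a single sample path in \cite{single,feng,xu}, and by predictions in \cite{an}. Each model has its own algorithm and its own measure of difficulty. The general tools either add up one error term per slot \cite{vera}, or optimize over adversarial trees of depth $T$ \cite{rst}. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
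\caption{Related works on online decisions with long-term constraints}\label{tab}
\begin{tabular}{c|c|c}
\hline
Reference & Environment & Benchmark\\ \hline
\cite{clg} & Bounded variation & Per-slot and offline\\
\cite{neely,liakopoulos,braverman,stradi} & Adversarial & Restricted load shifting\\
\cite{blm} & Independent, ergodic, or periodic & Offline\\
\cite{jlz,single,feng,xu} & Independent, with a prior or samples & Offline or fluid\\
This work & Any class, with any known background & Offline\\ \hline
\end{tabular}
\end{table}

The present paper gives one answer for all models, under the following requirement. An uncertain system usually shares its resources with components whose behavior is known, such as forward contracts, planned outages, and scheduled jobs. We call these the background, and ask for a guarantee that survives every background of comparable size. The difficulty of an arbitrary class is then determined by pairs of its members. In any one future, raising the prices lowers the net demand for resources. \emph{For a fixed number of constraints, the offline optimum can be matched on average exactly when this law holds approximately across any two futures that share a past.}

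The contributions are the following.
\begin{enumerate}
\item[c1)] We define the conflict $\Delta$ of a class. For every class, it determines the minimax loss under the worst background, up to an additive constant and a factor ${\cal O}(I^{10}\log^2T)$ (Theorem~\ref{thm.main}). Factors $\log T$ and $I^{1/3}$ are each necessary (Proposition~\ref{prop.factors}).
\item[c2)] We develop an averaged-price method that attains the upper bound from one forecast of the remaining dual function per slot. Its loss depends on the largest forecast error, measured by conflict, rather than on the sum of the $T$ errors (Theorem~\ref{thm.alg}). It needs the horizon and a bound on that error, but no independence, smoothness, or non-degeneracy.
\item[c3)] We evaluate the criterion for three families of classes. One consequence is that the order of the dual variation bound in \cite{clg} cannot be improved.
\end{enumerate}
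The results concern attainable performance. The constants are large, and no claim is made about running time.

\emph{Outline}. Section II defines the problem and the conflict. Section III presents the method and the main theorems. Section IV turns to network resource allocation, and Section V concludes. The longer proofs are in the Appendix.

\emph{Notation}. The norm $\|\cdot\|$ is Euclidean, and $[\cdot]^+$ is the entry-wise positive part. For a function $h$ on the price set $\Omega$, we write $\max h$ for its maximum over $\Omega$, and $\osc h:=\max h-\min h$. For concave $h$, $\y\in\partial h(\lam)$ means that $h(\lam')\le h(\lam)+\y^\top(\lam'-\lam)$ for all $\lam'\in\Omega$.

\section{Online Allocation Against the Offline Optimum}

\subsection{Problem formulation}

A \emph{slot} consists of an action set ${\cal X}_t$, a cost $f_t$, and a constraint function $\g_t$ with values in $\mathbb R^I$. For $T\ge2$, the offline problem is
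\begin{equation}\label{eq.prob}
f^{\rm off}:=\min_{\{\x_t\in{\cal X}_t\}}\ \sum_{t=1}^Tf_t(\x_t)\quad\text{s.t.}\quad\sum_{t=1}^T\g_t(\x_t)\le\mathbf 0 .
\end{equation}

\begin{assumption}\label{ass}
Each ${\cal X}_t$ is a nonempty compact convex subset of a Euclidean space. The cost $f_t$ and the entries of $\g_t$ are continuous and convex, and $\|\g_t\|\le M$ on ${\cal X}_t$.
\end{assumption}

An \emph{environment} is a sequence of $T$ such slots, each of which may come with side information. A \emph{class} $\E$ is any nonempty set of environments. The learner knows $T$ and $\E$, and observes slot $t$ before choosing $\x_t$. The OCO order of play is treated in Section III-C.

A \emph{background} is a second sequence of $T$ slots that is known at the outset and satisfies Assumption~\ref{ass} with $5M$ in place of $M$. The learner acts in both sequences, and their costs and constraint functions are added. A background may be identically zero. Any constant larger than $5$ gives the same results, apart from the value of $C$ below.

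\subsection{Performance and feasibility metrics}

Following \cite{clg}, let ${\rm OptGap}:=\sum_tf_t(\x_t)-f^{\rm off}$ and ${\rm Fit}:=\|[\sum_t\g_t(\x_t)]^+\|$. Define
\[
\Lg_t(\x,\lam):=f_t(\x)+\lam^\top\g_t(\x),\qquad
\D_t(\lam):=\min_{\x\in{\cal X}_t}\Lg_t(\x,\lam),\qquad \D:=\sum_{t=1}^T\D_t .
\]
Each $\D_t$ is concave and $M$-Lipschitz. Fix a compact convex price set $\Omega\subset\mathbb R^I_+$ with nonempty interior, and put $B:=2M\,{\rm diam}(\Omega)$. We combine the two metrics into the loss
\begin{equation}\label{eq.loss}
\G:=\max_{\lam\in\Omega}\sum_{t=1}^T\Lg_t(\x_t,\lam)-\max_{\lam\in\Omega}\D(\lam).
\end{equation}

The main choice is $\Omega_\Lambda:=\{\lam\ge\mathbf 0:\|\lam\|\le\Lambda\}$. By the minimax theorem, $\G$ is then the excess of $\sum_tf_t(\x_t)+\Lambda\,{\rm Fit}$ over its offline minimum. Thus
\[
\G\ge{\rm OptGap}+\Lambda\,{\rm Fit},
\]
with equality when $\Omega_\Lambda$ contains a maximizer $\lam^*$ of $\D$ over $\mathbb R^I_+$.

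The loss also controls each metric separately. Suppose that $\Omega$ contains all $\lam\ge\mathbf 0$ within distance $r$ of $\lam^*$. The affine function $\sum_t\Lg_t(\x_t,\cdot)-f^{\rm off}$ is nonnegative at $\lam^*$ and at most $\G$ on $\Omega$. Moving from $\lam^*$ along $[\sum_t\g_t(\x_t)]^+$ gives ${\rm Fit}\le\G/r$. Moving toward $\mathbf 0$ gives ${\rm OptGap}\le\max\{1,\|\lam^*\|/r\}\,\G$.

Our object of study is the minimax loss under the worst background,
\begin{equation}\label{eq.value}
\Rm(\E):=\sup_{\text{backgrounds}}\ \inf_{\text{policies}}\ \sup_{\text{environments in }\E}\ \mathbb E[\G].
\end{equation}
Here $\G$ refers to the combined slots. Policies may be randomized and may depend on the background.

\subsection{Conflict between two futures}

The \emph{future} of an environment after slot $t$ is $F_t:=\sum_{s>t}\D_s$. A supergradient $\y\in\partial F_t(\lam)$ represents the total net demand of the remaining slots at prices $\lam$. For concave Lipschitz functions $F,F'$ on $\Omega$, define
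\begin{equation}\label{eq.conflict}
\delta_t(F,F'):=\sup\ \min\big\{(\y-\y')^\top(\lam-\lam'),\ tM\|\lam-\lam'\|\big\},
\end{equation}
where the supremum is over $\lam,\lam'\in\Omega$, $\y\in\partial F(\lam)$, and $\y'\in\partial F'(\lam')$.

The first term is never positive when $F=F'$. It is the defect used to define approximately monotone operators \cite{burachik}. The second term limits what the first $t$ slots can lose by confusing $\lam$ with $\lam'$.

Two environments \emph{agree up to $t$} if their first $t$ slots and the accompanying side information coincide. The \emph{conflict} of a class is
\begin{equation}\label{eq.Delta}
\Delta(\E):=\sup\big\{\delta_t(F_t,F'_t):\ 1\le t<T,\ \text{the two environments lie in $\E$ and agree up to $t$}\big\}.
\end{equation}
Concavity gives $\y^\top(\lam-\lam')\le F(\lam)-F(\lam')$, and likewise for $F'$. Hence
\begin{equation}\label{eq.osc}
0\le\delta_t(F,F')\le\min\{\osc(F-F'),\ tB/2\}.
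\end{equation}
Section IV shows that this upper estimate can be too large by a power of $T$.

\section{Averaged-Price Method}

\subsection{Algorithm development}

The best response to one price can jump when the price moves slightly. We therefore average the responses to many prices. Let $\x_t(\p)$ be a measurable minimizer of $\Lg_t(\cdot,\p)$. Given a probability density $\nu$ on $\Omega$, the learner plays
\begin{equation}\label{eq.play}
\x_t=\int_\Omega\x_t(\p)\,\nu(\p)\,d\p .
\end{equation}
For a Lipschitz function $h$, define its averaged tangent plane
\[
(\T_\nu h)(\lam):=\int_\Omega\big[h(\p)+\nabla h(\p)^\top(\lam-\p)\big]\nu(\p)\,d\p .
\]
The operator $\T_\nu$ is linear, has affine values, and fixes affine functions. If $h$ is concave, then $\T_\nu h\ge h$.

For almost every $\p$, the function $\Lg_t(\x_t(\p),\cdot)$ is the tangent plane of $\D_t$ at $\p$. Jensen's inequality and the Lipschitz bound thus give
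\begin{equation}\label{eq.slot}
\D_t\le\Lg_t(\x_t,\cdot)\le\T_\nu\D_t\le\D_t+B\qquad\text{on }\Omega.
\end{equation}
The learner stores the affine function $R_t:=R_{t-1}+\T_\nu\D_t$, with $R_0:=0$. Its slope records the resources used so far.

After slot $t$, the learner obtains a concave Lipschitz forecast $\hat F_t$ of $F_t$, with $\hat F_T:=0$. It favors prices that nearly maximize $R_t+\hat F_t$. For a concave function $U$ and $c>0$, nearness is measured by
\begin{equation}\label{eq.Gc}
G_c[U](\lam):=\min_{\lam'\in\Omega}\big\{\max U-U(\lam')+c\|\lam-\lam'\|\big\}.
\end{equation}
This function is convex and $c$-Lipschitz, and its minimum is zero.

Given an error bound $\bar\Delta\in[B,TB]$, set
\begin{equation}\label{eq.par}
\rho:=\frac1{6000I^3},\quad L:=1+\ln\frac{TB}{\bar\Delta},\quad
\tau:=\frac{\bar\Delta L}{\rho^3},\quad\theta:=4I\tau,\quad n_0:=\Big\lceil\frac{\bar\Delta}B\Big\rceil .
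\end{equation}
The price density, and the volume of the nearly optimal prices, are
\begin{equation}\label{eq.nu}
\nu\ \propto\ \big(\tau+G_c[R_t+\hat F_t]\big)^{-(I+1)},\qquad
v_t:=\vol\big\{\lam\in\Omega:G_c[R_t+\hat F_t](\lam)\le\theta\big\}.
\end{equation}
Algorithm~\ref{algo} changes the density only at dyadic times and when this volume has doubled.

\begin{algorithm}[h]
\caption{Averaged-price method}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Initialize:} the parameters \eqref{eq.par}, $R_0=0$, and the uniform density $\nu$.
\For{$t=1,\dots,T$}
\State Observe slot $t$, play \eqref{eq.play}, update $R_t$, and obtain $\hat F_t$.
\If{$t\in\{n_0,2n_0,4n_0,\dots\}$}
\State Set $c=tM/\rho$, recompute $\nu$ by \eqref{eq.nu}, and set $v^{\rm ref}=v_t$.
\ElsIf{$t>n_0$ and $v_t\ge2v^{\rm ref}$}
\State Recompute $\nu$ by \eqref{eq.nu}, and set $v^{\rm ref}=v_t$.
\EndIf
\EndFor
\end{algorithmic}
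\end{algorithm}

\begin{remark}
Several ingredients have precedents. Averaging gradients is how the Steiner point is defined. Both that point and volume arguments have been used to chase nested convex bodies \cite{argue,bubeck}. The density in \eqref{eq.nu} is closely related to the volume measure of a polar body, and to the barycentric coordinates of \cite{warren}. Updating prices at dyadic times appears in \cite{awy}.
\end{remark}

\subsection{Performance analysis}

We first show that forecast errors do not accumulate from slot to slot.

\begin{theorem}\label{thm.alg}
Let Assumption~\ref{ass} hold, and let $\bar\Delta\in[B,TB]$. On every sequence of slots and forecasts such that $\delta_t(F_t,\hat F_t)\le\bar\Delta$ for $1\le t<T$, Algorithm~\ref{algo} satisfies
\[
\G\le C_0I^{10}\bar\Delta\Big(1+\ln\frac{TB}{\bar\Delta}\Big)^2,
\]
where $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}
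See Appendix A.
\end{proof}

When the class is known, the future of any member that agrees with the history can serve as the forecast. The next theorem shows that this rule is nearly optimal for every class.

\begin{theorem}\label{thm.main}
Let $\E$ be any class satisfying Assumption~\ref{ass}, and let $\Delta_+:=\max\{\Delta(\E),B\}$. The minimax loss under the worst background satisfies
\begin{equation}\label{eq.main}
\frac{\Delta(\E)}4\ \le\ \Rm(\E)\ \le\ CI^{10}\Delta_+\Big(1+\ln\frac{TB}{\Delta_+}\Big)^2
\end{equation}
for an absolute constant $C$. The upper bound is attained by a deterministic policy. The lower bound uses only two environments at a time.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Theorem~\ref{thm.main} is analogous to the two-point modulus that determines minimax rates for estimating linear functionals over convex classes \cite{donoho}. Here the class need not be convex, and the adversary may branch in every slot.

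\begin{corollary}\label{cor.iff}
Fix $I$, $M$, and $\Omega$, and let $\E_T$ and $\E_T'$ be classes of horizon $T$.
\begin{enumerate}
\item[i)] $\Rm(\E_T)=o(T)$ if and only if $\Delta(\E_T)=o(T)$.
\item[ii)] Suppose that $\Rm(\E_T)$ and $\Rm(\E'_T)$ are both $o(T)$. Then so is the value of the class, with bound $2M$, in which any member of $\E_T$ and any member of $\E'_T$ operate together under shared constraints.
\end{enumerate}
\end{corollary}
\begin{proof}
Part i) follows from \eqref{eq.main}, since $x(1+\ln(1/x))^2\to0$ as $x\to0$. For ii), a supergradient of a sum of two futures is a sum of their supergradients. Also, $\min\{a+a',2b\}\le2\max\{\min\{a,b\},\min\{a',b\}\}$. The combined conflict is thus at most twice the larger of the two conflicts, and i) applies.
\end{proof}

The ratio between the two sides of \eqref{eq.main} must depend on both $T$ and $I$.

\begin{proposition}\label{prop.factors}
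Let $M=1$ and $\Omega=\Omega_2$. There is an absolute constant $c_0>0$ for which the following hold, even with the zero background.
\begin{enumerate}
\item[i)] For $I=1$ and all large $T$, some class has $\Delta(\E)\le2$ and minimax loss at least $c_0\log T$.
\item[ii)] For all large $I$, some class of horizon $T\le I^2$ has $\Delta(\E)\le12$ and minimax loss at least $c_0I^{1/3}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
The lower bound in \eqref{eq.main} can fail for a fixed background. If every action set is a single point and the background is zero, then $\G=0$ whatever the conflict. The role of the background is to offer the learner an early trade whose value depends on the unknown future.
\end{remark}

\subsection{Beyond one-slot-ahead information}

In \cite{clg}, the learner must choose $\x_t$ before seeing slot $t$. Let $\Rm^{\rm oco}(\E)$ denote \eqref{eq.value} under this order of play.

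\begin{corollary}\label{cor.oco}
In addition to Assumption~\ref{ass}, suppose that all slots in $\E$ share an action set ${\cal X}$, that $|\Lg_t|\le K$ on ${\cal X}\times\Omega$, and that every environment satisfies
\[
\sum_{t<T}\ \max_{\x\in{\cal X},\,\lam\in\Omega}\big[\Lg_{t+1}(\x,\lam)-\Lg_t(\x,\lam)\big]^+\le V_{\Lg}.
\]
Then \eqref{eq.main} holds for $\Rm^{\rm oco}(\E)$ with $V_{\Lg}+2K$ added to the upper bound. In particular, if $I$, $M$, $\Omega$, and $K$ are fixed and $V_{\Lg}=o(T)$, then $\Rm^{\rm oco}(\E)=o(T)$ if and only if $\Delta(\E)=o(T)$.
\end{corollary}
\begin{proof}
Less information cannot lower the minimax loss. For the upper bound, simulate the policy of Theorem~\ref{thm.main}, and let $\hat\x_t$ be its action in the uncertain slot $t$. Its density $\nu$ is fixed before slot $t$ is seen, so its background actions can be played on time. In the uncertain slots, play any $\x_1$, and then $\x_t=\hat\x_{t-1}$. For every $\lam\in\Omega$,
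\[
\sum_t\Lg_t(\x_t,\lam)\le\sum_t\Lg_t(\hat\x_t,\lam)+V_{\Lg}+\Lg_1(\x_1,\lam)-\Lg_T(\hat\x_T,\lam).\qedhere
\]
\end{proof}

\section{Application to Network Resource Allocation}

\subsection{Classes of prices and workloads}

In the cloud network of \cite{clg}, $\g_t(\x)=\mathbf A\x+\mathbf b_t$. Here $\mathbf A$ is the node-incidence matrix and $\mathbf b_t$ is the arriving workload, while $f_t$ collects power and bandwidth costs. As in that work, we use the relaxation in which flow is conserved over the horizon. The fit thus measures the terminal imbalance, not the queue lengths along the way.

Take $\Omega=\Omega_\Lambda$. Fix $I$, $M$, $\Lambda$, a constant $A>0$, an exponent $H\in[0,1)$, and a modulus $0<\sigma<M/\Lambda$. Consider the classes of all environments with the following properties.
\begin{itemize}
\item $\E_1$ (\emph{slow drift}): $\sum_{t<T}\max|\D_{t+1}-\D_t|\le V$, where $1/T\le V\le\Lambda M/2$.
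\item $\E_2$ (\emph{recurrence}): for some function $\bar\D$ unknown to the learner, $\osc\sum_{s\in{\cal J}}(\D_s-\bar\D)\le A|{\cal J}|^H$ on every interval ${\cal J}$ of slots.
\item $\E_3$ (\emph{recurrence with curvature}): each $\D_s$ is differentiable and $\sigma$-strongly concave on $\Omega$. For some unknown differentiable $\bar\D$, $\|\sum_{s\in{\cal J}}\nabla(\D_s-\bar\D)\|\le A|{\cal J}|^H$ on $\Omega$ for every interval ${\cal J}$.
\end{itemize}
Patterns with a bounded period correspond to $H=0$. Up to logarithms, independent noise corresponds to $H=1/2$. Larger values of $H$ allow long bursts of traffic.

\begin{corollary}\label{cor.rates}
As $T\to\infty$,
\[
\Delta(\E_1)=\Theta(TV),\qquad\Delta(\E_2)=\Theta\big(T^{\frac1{2-H}}\big),\qquad\Delta(\E_3)=\Theta\big(T^{\frac H{2-H}}\big).
\]
These are the minimax losses under the worst background, up to a factor ${\cal O}(\log^2T)$.
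\end{corollary}
\begin{proof}
Take two environments that agree up to $t$. Put $n:=T-t$ and $t_*:=T^{1/(2-H)}$. Let $\e_1$ be the first unit vector, and $\lambda^1$ the first entry of $\lam$.

\emph{Class $\E_1$.} All later dual functions are within $V$ of the common $\D_t$. Hence \eqref{eq.osc} gives $\delta_t\le4TV$. For the lower bound, let $t=\lfloor T/2\rfloor$ and
\begin{equation}\label{eq.ex}
\D_s(\lam)=-M|\lambda^1-p_s|,\qquad p_s=\Lambda/2\ \ (s\le t),\qquad p_s=p_\pm:=\Lambda/2\pm V/M\ \ (s>t).
\end{equation}
The two futures have supergradients $\pm nM\e_1$ at $p_\pm\e_1$. So $\delta_t\ge\min\{4nV,2tV\}=2tV$.

\emph{Class $\E_2$.} The common past gives $\osc(\bar\D-\bar\D')\le2At^{H-1}$, and therefore $\osc(F_t-F_t')\le4ATt^{H-1}$. By \eqref{eq.osc}, $\delta_t={\cal O}(\min\{Tt^{H-1},t\})={\cal O}(t_*)$.

For the lower bound, let $t=\lceil t_*\rceil$ and $\D_s(\lam)=b_s\lambda^1$. Set $b_s=0$ for $s\le t$ and $b_s=\pm at^{H-1}$ afterwards, with a small constant $a>0$. Both environments lie in $\E_2$, with $\bar\D=\D_T$. At $\lam=\Lambda\e_1$ and $\lam'=\mathbf 0$, both terms in \eqref{eq.conflict} are of order $t_*$.

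\emph{Class $\E_3$.} In the same way, $\|\nabla F_t-\nabla F_t'\|\le\epsilon:=2An^H+2Ant^{H-1}$. With $r:=\|\lam-\lam'\|$, strong concavity bounds the first term in \eqref{eq.conflict} by $\epsilon r-\sigma nr^2$. This is at most $\epsilon^2/(4\sigma n)$, and it is positive only if $r<\epsilon/(\sigma n)$.

For $t\ge n$ we obtain $\delta_t={\cal O}(n^{2H-1})$. For $t<n$ we obtain $\delta_t={\cal O}(\min\{Tt^{2H-2},t^H\})$. Both bounds are ${\cal O}(t_*^H)$, the first because $2H-1\le H/(2-H)$.

For the lower bound, add $-\sigma\|\lam\|^2/2$ to each dual function in the previous example. Take $\lam=(at^{H-1}/\sigma)\e_1$ and $\lam'=\mathbf 0$. Both terms in \eqref{eq.conflict} are then of order $t_*^H$.

For large $T$, all these examples are realized by slots through Lemma~\ref{lem.lower}. The last claim follows from Theorem~\ref{thm.main}.
\end{proof}

For $H=1/2$, the rate is $T^{2/3}$ without curvature and $T^{1/3}$ with it. In the example for $\E_3$, the two futures differ in value by order $T^{2/3}$. The rate $T^{1/3}$ therefore cannot be obtained from \eqref{eq.osc}.

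\subsection{Revisiting the dual variation}

For $I=1$, example \eqref{eq.ex} is realized by $f_s(x)=-p_sx$ and $g_s(x)=x$ on $[-M,M]$. It is a version of the example in \cite{mannor}. The constraints and the per-slot minimizers never change, and the dual variation over all $\lambda\ge0$ equals $V$.

Choose the sign by a fair coin, and apply Lemma~\ref{lem.lower} to the martingale $p_s$. Since $\D_s(p_s)=0$ and $\max\D=-\lfloor T/2\rfloor V$, every policy satisfies
\[
\mathbb E[{\rm OptGap}+\Lambda\,{\rm Fit}]\ge\lfloor T/2\rfloor V,
\]
even with the zero background. The order $TV$ in \cite[Prop.~1]{clg} is thus necessary. In particular, the restarts suggested in \cite[Remark~3]{clg} cannot make both the gap and the fit sub-linear under sub-linear dual variation alone. Conversely, a periodic environment can have linear dual variation and still belong to a class with sub-linear conflict.

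\section{Concluding Remarks}

This paper characterized the loss against the offline optimum for every class of bounded convex environments, under the worst known background. Up to an additive constant and factors polynomial in $I$ and $\log T$, that loss equals the largest conflict between two futures with a common past. Finding a minimax rate thereby reduces to comparing two concave functions along a segment.

Several questions remain open. The exponent of $\log T$ in \eqref{eq.main} lies between one and two, and the exponent of $I$ lies between $1/3$ and $10$. An efficient implementation and a characterization for each fixed background are also left for future work.

\appendix

We begin with three lemmas. The first shows that the density in \eqref{eq.nu} tolerates small relative errors.

\begin{lemma}\label{lem.stable}
Let $U$ be concave and Lipschitz on $\Omega$, and let $\phi_0:=\tau+\max U-U$. Let $\nu\propto\phi^{-(I+1)}$, where $\phi$ is measurable and $e^{-3\rho}\le\phi/\phi_0\le e^{3\rho}$. Then there is an affine function $Z$ such that, on $\Omega$,
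\[
\T_\nu U\le\max U+\tau+Z\qquad\text{and}\qquad|Z|\le24I\rho\,\phi_0 .
\]
\end{lemma}
\begin{proof}
Fix $\lam\in\Omega$. Write $\ell_{\p}:=U(\p)+\nabla U(\p)^\top(\lam-\p)$, so that $\ell_{\p}\ge U(\lam)$. The Lipschitz vector field $\p\mapsto(\lam-\p)\phi_0(\p)^{-I}$ has divergence
\[
I\,\phi_0(\p)^{-(I+1)}\big(\ell_{\p}-\max U-\tau\big).
\]
Since $\Omega$ is convex, the outward flux of this field is nonpositive. For $\nu_0\propto\phi_0^{-(I+1)}$, the divergence theorem thus gives $\T_{\nu_0}U\le\max U+\tau$.

Let $Z:=\T_\nu U-\T_{\nu_0}U$. The ratio $w:=\nu/\nu_0$ satisfies $|\ln w|\le6(I+1)\rho\le12I\rho\le1$. Hence $|w-1|\le24I\rho$. Since $\int(w-1)\nu_0=0$,
\[
|Z(\lam)|=\Big|\int(w-1)\big(\ell_{\p}-U(\lam)\big)\nu_0\,d\p\Big|
\le24I\rho\,(\T_{\nu_0}U-U)(\lam)\le24I\rho\,\phi_0(\lam).\qedhere
\]
\end{proof}

The second lemma converts a small conflict into a small relative error.

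\begin{lemma}\label{lem.ratio}
Let $\delta_t(F,F')\le\bar\Delta$ with $1\le t\le T$, let $R$ be affine, and let $0<c\le tM/\rho$. Then, on $\Omega$,
\[
1-\rho\le\frac{\tau+G_c[R+F']}{\tau+G_c[R+F]}\le\frac1{1-\rho}.
\]
\end{lemma}
\begin{proof}
Put $U:=R+F$, $W:=R+F'$, and $h:=\bar\Delta/(tM)$. Note that $ch/\rho\le\bar\Delta/\rho^2$. By symmetry, and since $1+\rho\le1/(1-\rho)$, it suffices to show
\begin{equation}\label{eq.goal}
G_c[W](\lam)\le\frac{G_c[U](\lam)}{1-\rho}+\rho\tau .
\end{equation}
Let $\lam_0$ attain the minimum that defines $G_c[U](\lam)$. Let $\p$ maximize $W$, and put $r:=\|\lam_0-\p\|$. If $r\le h/\rho$, then $G_c[W](\lam)\le c\|\lam-\p\|\le G_c[U](\lam)+ch/\rho$, and \eqref{eq.goal} holds.

Otherwise, let $\epsilon:=h/(\rho r)<1$. For $s\in[0,1]$, define the nonnegative convex functions
\[
\alpha(s):=\max U-U\big(\p+s(\lam_0-\p)\big),\qquad\beta(s):=\max W-W\big(\p+s(\lam_0-\p)\big).
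\]
For $0<s<1-\epsilon$, put $s':=s+\rho(1-s)$. The points indexed by $s$ and $s'$ are more than $h$ apart. The second term in \eqref{eq.conflict} therefore exceeds $\bar\Delta$, so the first is at most $\bar\Delta$.

Supergradients exist at both points, and they determine the derivatives of $\alpha$ and $\beta$ wherever those exist. The slope of $R$ cancels. Hence, for almost every such $s$,
\[
\beta'(s)\le\alpha'(s')+\frac{\bar\Delta}{\rho(1-s)} .
\]
Integrate over $(0,1-\epsilon)$ and use $\beta(0)=0$. With $s_1:=1-(1-\rho)\epsilon\in[\rho,1]$, this gives
\[
\beta(1-\epsilon)\le\frac{\alpha(s_1)-\alpha(\rho)}{1-\rho}+\frac{\bar\Delta}\rho\ln\frac1\epsilon
\le\frac{\alpha(1)}{1-\rho}+\frac{\bar\Delta}\rho\ln\frac{TB}{\bar\Delta}.
\]
The last step uses $\alpha(s_1)\le\max\{\alpha(\rho),\alpha(1)\}$, $\alpha\ge0$, and $1/\epsilon\le TB/\bar\Delta$.

Finally, $G_c[W](\lam)\le\beta(1-\epsilon)+ch/\rho+c\|\lam-\lam_0\|$, while $G_c[U](\lam)=\alpha(1)+c\|\lam-\lam_0\|$. The additive terms total at most $\bar\Delta L/\rho^2=\rho\tau$, which proves \eqref{eq.goal}.
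\end{proof}

The third lemma is used for all lower bounds. Its second part is the weak form of the duality for nonanticipative decisions \cite{rw}. Martingale inputs also underlie the lower bound in \cite{braverman}.

\begin{lemma}\label{lem.lower}
i) Every concave $M$-Lipschitz function $h$ on $\Omega$ is the restriction to $\Omega$ of the dual function of a slot satisfying Assumption~\ref{ass}.

ii) Let the environment be drawn from a finite set. Suppose that the slots and actions are adapted to a filtration for which $\lam_1,\dots,\lam_T\in\Omega$ is a martingale. Then
\[
\mathbb E[\G]\ge\mathbb E\Big[\sum_t\D_t(\lam_t)-\max\D\Big].
\]
\end{lemma}
\begin{proof}
For i), take ${\cal X}=\{\|\x\|\le M\}$, $\g(\x)=\x$, and $f(\x)=\max_{\lam\in\Omega}\{h(\lam)-\lam^\top\x\}$. Then $f(\x)+\lam^\top\x\ge h(\lam)$. Equality holds when $\x$ is a supergradient at $\lam$, and one of norm at most $M$ exists.

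For ii), bound the first maximum in \eqref{eq.loss} from below by its value at $\lam_T$. Since $\Lg_t$ is affine in $\lam$, we have $\mathbb E[\Lg_t(\x_t,\lam_T)]=\mathbb E[\Lg_t(\x_t,\lam_t)]\ge\mathbb E[\D_t(\lam_t)]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.alg}}

Let $U_t:=R_t+F_t$ and $u_t:=\max U_t$. Then $U_0=\D$, $U_T=R_T$, and $U_t-U_{t-1}=\T_\nu\D_t-\D_t$. By \eqref{eq.slot},
\begin{equation}\label{eq.u}
\G\le u_T-u_0\qquad\text{and}\qquad0\le u_t-u_{t-1}\le B.
\end{equation}
The first $n_0$ slots contribute at most $n_0B\le2\bar\Delta$.

The remaining time splits into \emph{epochs} $(n,n']$, where $n\in\{n_0,2n_0,4n_0,\dots\}$ and $n':=\min\{2n,T\}$. Within an epoch, $c=nM/\rho$ is fixed. We use this value of $c$ at both endpoints when discussing that epoch. Each epoch splits into \emph{phases}, which run from one computation of $\nu$ to the next or to the end of the horizon.

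We will use one fact repeatedly. If $\Gamma$ is convex on $\Omega$ with minimum zero, then contraction toward a minimizer gives
\begin{equation}\label{eq.scale}
\vol\{\Gamma\le a\theta\}\le a^I\vol\{\Gamma\le\theta\}\qquad\text{for }a\ge1.
\end{equation}

\emph{Step 1: limiting the slope of the distant future.} Fix an epoch. For $n\le t\le n'$, write $U_t=Q_t+\Psi$, where
\[
Q_t:=R_t-R_n+\sum_{s=t+1}^{n'}\D_s,\qquad\Psi:=R_n+F_{n'} .
\]
The function $Q_t$ is concave, with Lipschitz constant at most $nM=\rho c$. Define
\[
\tilde U_t(\lam):=Q_t(\lam)+\max_{\lam'\in\Omega}\big\{\Psi(\lam')-c\|\lam-\lam'\|\big\},\qquad\Gamma_t:=u_t-\tilde U_t .
\]
Then $\tilde U_t$ is concave and Lipschitz, and it has the same increments in $t$ as $U_t$. Moreover,
\[
\Gamma_t(\lam)=\min_{\lam'\in\Omega}\big\{u_t-U_t(\lam')+Q_t(\lam')-Q_t(\lam)+c\|\lam-\lam'\|\big\}.
\]
It follows that $(1-\rho)G_c[U_t]\le\Gamma_t\le(1+\rho)G_c[U_t]$. In particular, $\max\tilde U_t=u_t$. Combining this with Lemma~\ref{lem.ratio} gives
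\begin{equation}\label{eq.close}
e^{-3\rho}\le\frac{\tau+G_c[R_t+\hat F_t]}{\tau+\Gamma_t}\le e^{3\rho}.
\end{equation}

Let $K_t:=\{\Gamma_t\le\theta\}$. We have $e^{3\rho}(\tau+\theta)-\tau\le(1+5\rho)\theta$ and $(1+5\rho)^I\le2$. Hence \eqref{eq.scale} and \eqref{eq.close} imply
\begin{equation}\label{eq.vol}
\tfrac12\vol K_t\le v_t\le2\vol K_t .
\end{equation}

\emph{Step 2: each phase costs at most $4\tau$.} Consider a phase whose density $\nu$ was computed at time $r$. For $t$ in the phase,
\[
\tilde U_t-\tilde U_r=\sum_{s=r+1}^t(\T_\nu\D_s-\D_s).
\]
The right side is nonnegative, and $\T_\nu$ maps it to zero. Concavity, Lemma~\ref{lem.stable}, and \eqref{eq.close} therefore give
\begin{equation}\label{eq.key}
\tilde U_r\le\tilde U_t\le\T_\nu\tilde U_t=\T_\nu\tilde U_r\le u_r+\tau+Z .
\end{equation}
Here $Z$ is affine, and on $K_r$ it satisfies $|Z|\le24I\rho(\tau+\theta)\le\zeta:=\tau/(50I)$.

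Suppose that $u_t-u_r>3\tau$ at some time in the phase, and let $t$ be the first such time. By \eqref{eq.u} and $B\le\tau$, we have $u_t-u_r\le4\tau$. We show that the phase ends at $t$.

Let $\lam'$ maximize $\tilde U_t$. By \eqref{eq.key}, $Z(\lam')>2\tau$, so $Z$ is not constant. The set $K_r$ lies in a slab of width $2\zeta/\|\nabla Z\|$. Some slice of $K_r$ on which $Z$ is constant therefore has $(I-1)$-dimensional volume at least $\|\nabla Z\|\vol K_r/(2\zeta)$. The cone over this slice with apex $\lam'$ has height at least $\tau/\|\nabla Z\|$. Its volume is thus at least
\[
\frac{\tau}{2I\zeta}\vol K_r=25\vol K_r .
\]
By \eqref{eq.key}, both $K_r$ and $\lam'$ lie in the convex set $\{\Gamma_t\le\theta+4\tau\}$, and so does the cone. Since $\theta+4\tau=(1+1/I)\theta$, \eqref{eq.scale} yields $\vol K_t\ge(25/e)\vol K_r>8\vol K_r$. By \eqref{eq.vol}, $v_t\ge2v_r$, and the phase ends. Every phase therefore raises $u_t$ by at most $4\tau$.

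\emph{Step 3: counting the phases.} At time $n_0$, we have $G_c\le c\,{\rm diam}(\Omega)\le\bar\Delta/\rho\le\theta$. The monitored volume thus starts at $\vol\Omega$, its largest possible value. It then changes in three ways.
\begin{itemize}
\item A phase that is not the last of its epoch multiplies it by at least $2$.
\item The last phase of an epoch multiplies it by at least $1/(4e)>2^{-4}$. This follows from $K_r\subseteq\{\Gamma_t\le\theta+4\tau\}$, \eqref{eq.scale}, and \eqref{eq.vol}.
\item Doubling $c$ multiplies it by at least $2^{-I}$, because $G_{2c}\le2G_c$.
\end{itemize}
With $J$ epochs, there are hence at most $(I+4)J$ phases of the first kind, and at most $(I+5)J$ in all. Also, $J\le1+\log_2(TB/\bar\Delta)\le3L/2$. The number of phases is at most $9IL$, and so
\[
\G\le2\bar\Delta+36IL\tau\le38\cdot6000^3\,I^{10}\bar\Delta L^2 .
\]
This proves the theorem.

\subsection{Proof of Theorem \ref{thm.main}}

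\emph{Upper bound.} Fix a background with futures $F^\circ_t$. The combined slots satisfy Assumption~\ref{ass} with $6M$ in place of $M$, so $B$ becomes $6B$. After slot $t$, choose any member of $\E$ that agrees with the history, and let $F_t'$ be its future. Use $F'_t+F^\circ_t$ as the forecast of $F_t+F_t^\circ$.

Supergradients of these sums split into supergradients of the summands. By concavity, the common summand $F_t^\circ$ contributes a nonpositive amount to the first term in \eqref{eq.conflict}. The second term is multiplied by $6$. Theorem~\ref{thm.alg} thus applies with $\bar\Delta=6\Delta_+$, which lies in $[6B,6TB]$ by \eqref{eq.osc}.

\emph{Lower bound.} Let $0<\delta<\Delta(\E)$. Choose two environments that agree up to some $t$, with futures $F_\pm$, prices $\lam_\pm$, and $\y_\pm\in\partial F_\pm(\lam_\pm)$, such that both terms in \eqref{eq.conflict} are at least $\delta$. Let $P:=\sum_{s\le t}\D_s$ be their common past. Put
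\[
\m:=\frac{\lam_++\lam_-}2,\quad\e:=\frac{\lam_+-\lam_-}2,\quad
z:=\frac{(\y_++\y_-)^\top\e}2,\quad\kappa:=\frac{(\y_+-\y_-)^\top\e}2 ,
\]
and let $S:=\{\m+x\e:|x|\le1\}$. Then $\kappa\ge\delta/4$ and $tM\|\e\|\ge\delta/2$.

The supergradient inequalities at $\m$ give
\[
F_-(\m)-F_-(\lam_-)\le\y_-^\top\e\le\y_+^\top\e\le F_+(\lam_+)-F_+(\m),
\]
so $|z|\le(T-t)M\|\e\|$. By concavity, there is $\pi$ with $|\pi|\le tM\|\e\|$ such that $P(\m+x\e)\le P(\m)+\pi x$ for $|x|\le1$. The vector $\mathbf a:=-(\pi+z)\e/(T\|\e\|^2)$ therefore has norm at most $M$.

Let $M_s:=M$ for $s\le t$, and $M_s:=0$ for $s>t$. Background slot $s$ has actions $(\mathbf w,\mathbf w')$ with $\|\mathbf w\|\le M_s$ and $\|\mathbf w'\|\le3M$. Its constraint function is $\mathbf a+\mathbf w+\mathbf w'$, which has norm at most $5M$. Its cost is $-\m^\top(\mathbf a+\mathbf w)-\min_{\p\in S}\p^\top\mathbf w'$. By the minimax theorem, its dual function is
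\[
\D_s^\circ(\lam)=\mathbf a^\top(\lam-\m)-M_s\|\lam-\m\|-3M\dist(\lam,S).
\]

Without the distance terms, the combined dual function is $3TM$-Lipschitz. Its maximum, even over $\mathbb R^I_+$, is therefore attained on $S$. In environment $\pm$, its value at $\m+x\e$ is at most
\[
P(\m)+F_\pm(\lam_\pm)\mp z-\kappa(1\mp x)-tM\|\e\|\,|x|\ \le\ P(\m)+F_\pm(\lam_\pm)\mp z-\delta/4 .
\]

Now choose the environment by a fair coin. Let the filtration contain the policy's random seed from the start, and the coin from slot $t+1$ on. Set $\lam_s:=\m$ for $s\le t$, and $\lam_s:=\lam_\pm$ afterwards. This is a martingale, and
\[
\mathbb E\sum_s(\D_s+\D_s^\circ)(\lam_s)=P(\m)+\tfrac12\big[F_+(\lam_+)+F_-(\lam_-)\big].
\]
Lemma~\ref{lem.lower} gives $\mathbb E[\G]\ge\delta/4$ for every policy. Letting $\delta\uparrow\Delta(\E)$ finishes the proof.

\subsection{Proof of Proposition \ref{prop.factors}}

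If two environments agree up to $t$, then $F_t-F_t'=\D-\D'$. By \eqref{eq.osc}, a class has conflict at most $4\epsilon$ whenever all its total dual functions are within $\epsilon$ of one function. We specify slots through Lemma~\ref{lem.lower}.

\emph{Part i).} As in the multisecretary problem \cite{bray}, the loss will be a constant per time scale. Write $\xi:=\lambda-1\in[-1,1]$, and let $\psi(s):=s([1-|s|]^+)^2/4$. This function is odd and continuously differentiable, with $|\psi''|\le1$ almost everywhere.

Let $J:=\lfloor\log_{16}T\rfloor$ and $r_j:=4^{j-J}$. For signs $\omega_1,\dots,\omega_J$, stage $j$ consists of $r_j^{-2}$ slots with dual function
\[
-\xi^2/2+\omega_jr_j^2\psi(\xi/r_j).
\]
This function is concave, with derivative $\mp1$ at $\xi=\pm1$, so it is $1$-Lipschitz. The stages use at most $T$ slots. Precede them by slots with dual function $-\xi^2/2$ to fill the horizon. For every choice of signs,
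\[
|\D+T\xi^2/2|\le\sum_{j:\,r_j>|\xi|}\frac{|\xi|}{4r_j}\le\frac13 .
\]
Hence the conflict is at most $4/3$, and $\max\D\le1/3$.

Draw the signs independently and uniformly. Use the martingale that equals $0$ before stage $1$, and $\xi_j:=\frac3{32}\sum_{i\le j}\omega_ir_i$ during stage $j$. Then $s_j:=\omega_j\xi_j/r_j\in[1/16,1/8]$. Stage $j$ contributes $\psi(s_j)-s_j^2/2\ge1/128$ to the sum in Lemma~\ref{lem.lower}. Thus $\mathbb E[\G]\ge J/128-1/3$.

\emph{Part ii).} We compress the halving construction for online load balancing \cite{azar} by using nearly orthogonal vectors. Let $N:=\lfloor(I/12)^{1/3}\rfloor$ and $k:=12N^2$. Reserve $N$ disjoint blocks of $k$ coordinates.

Consider the binary tree of depth $N$. For a leaf $\omega$, let $\omega_j$ be its ancestor at level $j$, and $\bar\omega_j$ the sibling of that ancestor. Assign to each node $u$ at level $j\ge1$ a unit vector $\vv_u$ supported on block $j$, such that for all leaves $\omega,\omega'$,
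\begin{equation}\label{eq.code}
\sum_{j=1}^N\ \sum_{u\in\{\omega_j,\bar\omega_j\}\setminus\{\omega'_j\}}|\vv_u^\top\vv_{\omega_j'}|\le1 .
\end{equation}
To see that this is possible, draw independent entries $\pm1/\sqrt k$. Fix the two leaves and a sign for each inner product, which can be done in at most $16^N$ ways. The signed sum consists of at most $2Nk$ independent terms $\pm1/k$. By Hoeffding's inequality, it exceeds $1$ with probability at most $e^{-3N}<16^{-N}$.

Let $\bm\xi_\omega:=\sum_j\vv_{\omega_j}$, and let ${\cal C}$ be the convex hull of these points. For a leaf $\omega$, define the concave functions
\[
b_j(\bm\xi):=\min\{\vv_{\omega_j}^\top\bm\xi,\vv_{\bar\omega_j}^\top\bm\xi\},\qquad
w(\bm\xi):=1-(2N+1)\dist(\bm\xi,{\cal C}),\qquad d_j:=\min\{b_j,w\}.
\]
The function $d_j$ depends on $\omega$ only through $\omega_{j-1}$.

We have $|b_j|\le|\vv_{\bar\omega_j}^\top\bm\xi|+[-\vv_{\omega_j}^\top\bm\xi]^+$. The sum of the right side over $j$ is convex. By \eqref{eq.code}, it is at most $2$ at each $\bm\xi_{\omega'}$, because $\bar\omega_j=\omega_j'$ for at most one $j$. Each $b_j$ is $1$-Lipschitz, so $\sum_j|b_j|\le3$ within distance $1/N$ of ${\cal C}$. At larger distances, $w\le-1-\dist(\bm\xi,{\cal C})\le-|b_j|$. In both cases,
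\begin{equation}\label{eq.tree}
\Big|\sum_jd_j-N\min\{0,w\}\Big|\le3 .
\end{equation}

Identify $\bm\xi$ with the price $\lam=\mathbf 1/\sqrt I+\bm\xi/\sqrt{NI}$. This maps ${\cal C}$ into $\Omega_2$. In environment $\omega$, stage $j$ consists of $n:=\lceil(2N+1)\sqrt{NI}\rceil$ slots with dual function $d_j/n$, which is $1$-Lipschitz in $\lam$. The horizon is $T=Nn\le I^2$. By \eqref{eq.tree}, the conflict is at most $12$, and $\max\D\le3$.

Draw $\omega$ uniformly. During stage $j$, use the martingale $\mathbb E[\bm\xi_\omega\mid\omega_{j-1}]\in{\cal C}$. At this point, $d_j=b_j=(1+\vv_{\omega_j}^\top\vv_{\bar\omega_j})/2$. By \eqref{eq.code} with $\omega'=\omega$, these values sum to at least $(N-1)/2$. Lemma~\ref{lem.lower} gives $\mathbb E[\G]\ge(N-1)/2-3$, as required.

\end{document}
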